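# Second-Order Least Squares in Growing Dimension: A Sixth-Moment Law and Thresholds for Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In fixed dimension, second-order least squares (SLS) is asymptotically at least as efficient as ordinary least squares (OLS), but it requires the global minimum of a non-convex criterion. We determine what happens when $p\to\infty$ and $p/n\to0$. The setting is linear regression without intercept, with weights estimated from an OLS fit, i.i.d. errors having four moments, and a centered sub-Gaussian design with independent unskewed components. First, we obtain an explicit formula for the loss of every local minimizer. It shows that SLS keeps its classical efficiency for all such dimensions if and only if $P(|\varepsilon|>x)=o(x^{-6})$. In that case every stationary point is efficient. In contrast, for $t(5)$ errors and $n^{3/5}\ll p\ll n$, the loss of SLS exceeds that of OLS by the diverging factor $\frac{4\sqrt3}{5\pi}\sqrt{n/p}$. Second, for Gaussian designs, we locate the dimension at which multiple local minimizers appear. It is $n/(2\log n)$ for normal errors. For errors with power tails, at the critical dimension there are, with probability tending to one, exactly $3^N$ stationary points and $2^N$ local minimizers, where $N$ is asymptotically Poisson.

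**Key words:** *second-order least squares, high-dimensional regression, local minimizers, asymptotic efficiency, alternate updating method*

**Mathematics Subject Classification:** *62J05, 62F12, 90C26, 60B20*

## 1 Introduction

When regression errors are skewed, OLS leaves information unused. The SLS estimator of Wang and Leblanc [17] recovers it by fitting the first two conditional moments of the response. For a centered design of fixed dimension, it replaces the error variance $\sigma_0^2$ in the OLS covariance by
$$\sigma_*^2=\sigma_0^2-\frac{\mu_3^2}{\mu_4-\sigma_0^4},\qquad \mu_k=E\varepsilon^k .$$
Kim and Ma [8] showed that the estimator is semiparametrically efficient. Kil, Martsynyuk and Wang [7] recently developed inference for linear models under four moments, again in fixed dimension.

The SLS criterion is a non-convex quartic. Wang, Kong and Wang [18] designed an alternate updating (AU) method for it and proved that its accumulation points are stationary. They stress that the estimator is defined by the global minimum, and they point to high-dimensional regression as the next step. This leaves two questions. When is a stationary point as good as the global minimizer? Does the advantage over OLS survive when there are many regressors?

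Existing general theories do not answer these questions. Huber [6], Mammen [11] and El Karoui et al. [4] studied regression M-estimators in growing dimension. Loh and Wainwright [9] bounded the error of all stationary points under restricted strong convexity. Mei, Bai and Montanari [12] transferred population landscapes to samples of size $n\gtrsim p\log p$. Asgari, Montanari and Saeed [1] and Montanari and Saeed [13] used the Kac–Rice formula for Gaussian designs, and the sharp results of [13] require a loss with bounded second derivative. The SLS loss has unbounded negative curvature, and its weights depend on the whole sample. It is closer to the quartic loss of phase retrieval [15].

In this paper we answer both questions for $p\to\infty$ and $p=o(n)$, under Assumptions 1–3 below. The answers are governed by one number,
$$\tau_0=\frac{\mu_4-\sigma_0^4}{2\sigma_0^2}\cdot\frac np .$$

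1. Every local minimizer, including the global one, satisfies
$$\|X(\beta-\beta_0)\|^2\approx\sigma_*^2\,p+\frac np\sum_{i=1}^n(\varepsilon_i^2-\tau_0)_+ ,$$
up to factors $1\pm o(1)$ in front and in $\tau_0$ (Theorem 3.3).
2. SLS is efficient for every such dimension sequence if and only if $P(|\varepsilon|>x)=o(x^{-6})$, and then so is every stationary point (Theorem 3.4). With only four moments, SLS can be infinitely worse than OLS.
3. If all squared residuals are below $(1-\eta)\tau_0$, the stationary point is unique (Theorem 4.1). For Gaussian designs and $p=O(n/\log n)$, the presence of $k$ squared errors above $(1+\eta)\tau_0$ produces at least $(1-\eta)2^k$ local minimizers (Theorem 4.3). For Gaussian designs and power tails, we count all stationary points at the critical dimension (Theorem 4.4).

These statements hold with probability tending to one. For arbitrary data, global minimization is NP-hard (Proposition 2.2).

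Three earlier ideas are relevant to the proofs. A single large observation can create an outlying eigenvalue, which is the reason for truncation in Chen and Candès [2]. Leave-one-out analysis of regression estimators is developed in [4]. A Poisson number of false optima, caused by outlying observations, was found by Reeds [14] for the one-dimensional Cauchy likelihood.

Section 2 reduces the criterion and collects the probabilistic estimates. Section 3 treats efficiency, and Section 4 counts local minimizers. Section 5 works out the three error laws simulated in [18], and Section 6 concludes.

## 2 The Two-Stage SLS Estimation and Its Reduced Model

Consider $y_i=\mathbf x_i^T\beta_0+\varepsilon_i$, $i=1,\dots,n$, with design matrix $X\in\mathbb R^{n\times p}$.

**Assumption 1.** The errors are i.i.d. with a fixed law and are independent of $X$. They have mean zero, variance $\sigma_0^2$ and $\mu_4<\infty$, and $\sigma_0^2(\mu_4-\sigma_0^4)>\mu_3^2$.

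**Assumption 2.** $\mathbf x_i=\Omega^{1/2}\xi_i$ with $\Omega$ positive definite. The entries of $\xi_1,\dots,\xi_n$ are i.i.d. with a fixed sub-Gaussian law whose first three moments are $0,1,0$. The design is called *Gaussian* if this law is $N(0,1)$.

**Assumption 3.** $p\to\infty$ and $h:=p/n\to0$.

Products and powers of vectors are taken entrywise, and a scalar added to a vector is added to each entry. For $v\in\mathbb R^n$, let $\bar v$ be its mean, $|v|_k=(n^{-1}\sum_i|v_i|^k)^{1/k}$ and $D_v=\operatorname{diag}(v)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For an index set $T$, $v_T$ is the restriction of $v$ and $1_T$ is the indicator vector. Vectors in $\mathbb R^T$ are extended by zero when needed.

Let $V$ be the column space of $X$ and $H$ the orthogonal projection onto $V$. Put $g=H\varepsilon$, so that $r=\varepsilon-g$ is the OLS residual. With $m_k=\overline{r^k}$, define
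$$a=\frac{m_3}{m_2},\quad \nu=\frac{m_4-m_2^2}{m_2},\quad b=\nu-a^2,\quad \tau=\frac{\nu}{2h},\quad z=r^2-ar,\quad \zeta=z-\bar z .$$
The population values are $a_0=\mu_3/\sigma_0^2$, $\nu_0=(\mu_4-\sigma_0^4)/\sigma_0^2$ and $\tau_0=\nu_0/(2h)$. Assumption 1 gives $\nu_0>a_0^2$.

Substituting the OLS fit $\hat y_i=\mathbf x_i^T\beta_{\rm OLS}$ and the moments $m_k$ into the optimal weights of [17] (see [18, Lemma 5.1]) gives
$$W_i=\frac1{m_2b}\begin{pmatrix}b+(a+2\hat y_i)^2&-(a+2\hat y_i)\\-(a+2\hat y_i)&1\end{pmatrix}.$$
The two-stage SLS estimator solves
$$\min_{\beta\in\mathbb R^p,\ s\ge0}Q_n(\beta,s)=\sum_{i=1}^n\rho_i^TW_i\rho_i,\qquad \rho_i=\big(y_i-\mathbf x_i^T\beta,\ y_i^2-(\mathbf x_i^T\beta)^2-s\big)^T. \tag{2.1}$$
A point is *stationary* if $\nabla_\beta Q_n=0$ and $s$ minimizes $Q_n(\beta,\cdot)$ on $[0,\infty)$. We measure accuracy by the loss $L(\beta)=\|X(\beta-\beta_0)\|^2$.

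**Lemma 2.1.** *Suppose that $X$ has full column rank and $b>0$. For $u\in\mathbb R^n$ put*
$$c=\overline{u^2}-a\bar u,\qquad w=u^2-au-z+(\bar z-c)_+,\qquad F(u)=b\|u\|^2+\|w\|^2 .$$
*Under $u=X(\beta-\beta_{\rm OLS})$, the stationary points, local minimizers and global minimizers of (2.1) correspond to those of $F$ on $V$, and $L(\beta)=\|g+u\|^2$. The function $F$ is $C^1$, with $\frac12\nabla F=bu+w(2u-a)$. Where $c<\bar z$,*
$$\tfrac12\nabla F=\nu u+a\zeta+ac\mathbf 1+du,\qquad d:=2u^2-3au-2c-2\zeta, \tag{2.2}$$
$$\tfrac12\nabla^2F=\nu I+D_q-\tfrac1n(2u-a)(2u-a)^T,\qquad q:=6u^2-6au-2c-2\zeta. \tag{2.3}$$

*Proof.* We have $\rho_{i1}=r_i-u_i$ and $\rho_{i2}=2\hat y_i\rho_{i1}+r_i^2-u_i^2-s$. Also
$$m_2b\,\rho_i^TW_i\rho_i=b\rho_{i1}^2+\big(\rho_{i2}-(a+2\hat y_i)\rho_{i1}\big)^2.$$
Since $r\perp u$, summation gives
$$m_2b\,Q_n=b\|r\|^2+b\|u\|^2+\|u^2-au-z+s\|^2. \tag{2.4}$$
This is strictly convex in $s$, with constrained minimizer $(\bar z-c)_+$, which is continuous in $u$. The correspondence follows. The formulas follow by differentiation, using $w=u^2-au-c-\zeta$ when $c<\bar z$. □

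Formula (2.4) resembles phase retrieval, which is known to be NP-hard [5]. Hardness persists although the weights here are dictated by the data.

**Proposition 2.2.** *It is NP-hard to decide whether $\min Q_n\le 7n/4$, even for $\mathbf x_i\in\{0,1\}^p$ and $y_i\in\{0,\pm1\}$.*

*Proof.* Deciding whether a family of triples in $\{1,\dots,p\}$ has a two-coloring with no monochromatic triple is NP-complete [10]. List the indicator vectors of all singletons and of the given triples, $k$ vectors in total. Use each twice, with responses $1$ and $-1$. Add $2k$ observations with $\mathbf x=0$ and $y=0$. Then $n=4k$, $\beta_{\rm OLS}=0$, $a=0$ and $m_2=b=1/2$.

Let $\mu$ and $S^2$ be the mean and variance of $u_i^2$ over the first $2k$ observations. By (2.4),
$$Q_n/n=1+\mu+2S^2+2(\mu+s-1)^2+2s^2\ge1+\mu+(1-\mu)^2\ge7/4 .$$
Equality holds exactly when $S=0$, $\mu=1/2$ and $s=1/4$. The first two conditions say that all $\beta_j=\pm2^{-1/2}$ and that no triple has constant sign. □

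From now on Assumptions 1–3 are in force. The reduced problem depends on $X$ only through $V$, so we take $\Omega=I$ in the proofs. The symbols $o$ and $O$ are meant in probability, and inequalities hold with probability tending to one (w.h.p.). All estimates are uniform in the points, indices and index sets concerned. A *null sequence* is a deterministic positive sequence tending to zero. Every $o(1)$ quantity is w.h.p. bounded by one.

**Lemma 2.3.** *(i) For $|T|\le nh^2$ we have $H_{TT}=h(I+o(1))$. Hence $\|v_T\|^2\le(1+o(1))h\|v\|^2$ for $v\in V$. For $f\in\mathbb R^T$, the vector $J_Tf:=HH_{TT}^{-1}f\in V$ satisfies*
$$(J_Tf)_T=f,\qquad\|J_Tf\|^2=(1+o(1))\|f\|^2/h,\qquad J_Tf=h^{-1}Hf+o(\|f\|/\sqrt h).$$

*(ii) For all $f\in\mathbb R^n$, $\ \|HD_fH\|\le C(h\|f\|_\infty+|f|_2)$.*

*(iii) For all $v\in V$ and all index sets $S$, $\ \sum_{j\in S}v_j^4\le C\big(h\max_{j\in S}v_j^2+\|v\|^2/n\big)\|v\|^2$.*

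*Proof.* By [16, Theorem 4.6.1], an $m\times k$ matrix with independent, centered, isotropic sub-Gaussian rows has all singular values within $C(\sqrt k+t)$ of $\sqrt m$, with probability at least $1-2e^{-t^2}$. Applied to $X$, this gives $X^TX/n=I+o(1)$.

Apply it also to the transposed row submatrices $X_T^T$, with $k=|T|$ and $t^2=2k\log(en/k)$, and take a union bound over all $T$. If $k\le nh^2$, then $k\log(en/k)=o(p)$. Since $H_{TT}=X_T(X^TX)^{-1}X_T^T$, part (i) follows. For arbitrary $T$, with $\pi=|T|/n$, the same event gives
$$\|H_{TT}\|\le C\big(h+\pi\log(e/\pi)\big)\le C'(h+\pi^{3/4}).$$

For a unit vector $v\in V$ and $T_t=\{i:|f_i|>t\}$, we have
$$\sum_i|f_i|v_i^2=\int_0^{\|f\|_\infty}\|v_{T_t}\|^2dt,\qquad \|v_{T_t}\|^2\le\|H_{T_tT_t}\|,\qquad \frac{|T_t|}n\le\min\Big(1,\frac{|f|_2^2}{t^2}\Big).$$
Integration gives (ii).

Finally, take $f=v^21_S$ in (ii). The sum $\Sigma=\sum_Sv_j^4$ satisfies $\Sigma\le C(h\max_Sv_j^2+\sqrt{\Sigma/n})\|v\|^2$, which gives (iii). □

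**Lemma 2.4.** *Put $\ell=-(a/\nu)H\zeta$.*

*(i) $|g|_4=O(\sqrt h)$ and $(a,\nu,\bar z)\to(a_0,\nu_0,\sigma_0^2)$. For $|T|\le n\sqrt h$ we have $|r1_T|_4+|\zeta1_T|_2=o(1)$.*

*(ii) There is a vector $\zeta'$ with $|\zeta-\zeta'|_2+h\|\zeta'\|_\infty+\|HD_{\zeta'}H\|=o(1)$.*

*(iii) $\|H\mathbf 1\|+\|H\zeta\|=O(\sqrt p)$, $\ \|g\|^2/p\to\sigma_0^2$ and $\|g+\ell\|^2/p\to\sigma_*^2$. For any null sequence $\delta_n$ and $|T|\le\delta_nnh^2$, we have $\|g_T\|^2+\|\ell_T\|^2=o(hp)$.*

*Proof.* Let $\psi$ be a vector with entries $\psi(\varepsilon_i)$, where $E\psi_1=0$. Conditionally on $X$,
$$E\|H\psi\|^2=pE\psi_1^2,\qquad\operatorname{Var}\|H\psi\|^2\le2pE\psi_1^4,\qquad E(H\psi)_i^4\le3H_{ii}^2E\psi_1^4. \tag{2.5}$$
Since $H_{ii}\le2\|\xi_i\|^2/n$, we have $\sum_iH_{ii}^2=O(nh^2)$. Thus $|H\psi|_4=O(\sqrt h)$ whenever $E\psi_1^4<\infty$. Taking $\psi=\varepsilon$ gives $|r-\varepsilon|_4=O(\sqrt h)$. The rest of (i) follows from the law of large numbers and the integrability of $\varepsilon_1^4$.

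If $\psi$ is bounded, the variables $\psi_i(\xi_i^T\omega)^2$ are centered and uniformly sub-exponential over unit vectors $\omega$. Bernstein's inequality on a net of size $9^p$ gives $\|X^TD_\psi X\|=o(n)$, so $\|HD_\psi H\|=o(1)$. By (i), $|\zeta-(\varepsilon^2-a_0\varepsilon-\sigma_0^2)|_2=o(1)$. Truncating and recentering $\varepsilon^2-a_0\varepsilon-\sigma_0^2$ at a sufficiently slowly growing level proves (ii). In the same way we obtain $\varepsilon'$ with $|\varepsilon-\varepsilon'|_4+\|HD_{\varepsilon'}H\|=o(1)$.

For (iii), first note that $\|H\mathbf 1\|^2\le2\|X^T\mathbf 1\|^2/n=O(p)$. Next, $\|g^2\|=\sqrt n|g|_4^2=o(\sqrt p)$, and
$$\|H(\varepsilon g)\|\le\|HD_{\varepsilon'}H\|\,\|g\|+\sqrt n\,|\varepsilon-\varepsilon'|_4|g|_4=o(\sqrt p).$$
Since $Hr=0$ and $r^2=\varepsilon^2-2\varepsilon g+g^2$, we obtain
$$H\zeta=H(\varepsilon^2-\sigma_0^2)+o(\sqrt p).$$

For bounded $\psi$, (2.5) gives $\|H\psi\|^2/p\to E\psi_1^2$. It also gives $\|(H\psi)_T\|^2\le\sqrt{n|T|}\,|H\psi|_4^2=o(hp)$. Both conclusions extend to square-integrable $\psi$ by approximation, using the first identity in (2.5) and Lemma 2.3(i). Apply them to $\varepsilon$, to $\varepsilon^2-\sigma_0^2$, and to $\varepsilon-(a_0/\nu_0)(\varepsilon^2-\sigma_0^2)$, whose variance is $\sigma_*^2$. □

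In particular, $L(\beta_{\rm OLS})/p\to\sigma_0^2$. We call an estimator *efficient* if $L/p\to\sigma_*^2$.

## 3 Optimality and Efficiency

We first confine all stationary points to a small set.

**Lemma 3.1.** *There is a null sequence $\delta_n$ such that, w.h.p., every $u\in V$ with $\langle\nabla F(u),u\rangle\le0$ lies in $K=\{u\in\mathbb R^n:|u|_4\le\delta_n\}$.*

*Proof.* Such a point satisfies
$$0\ge b\,\overline{u^2}+\overline{w(2u^2-au)}. \tag{3.1}$$
Since $c\ge-a^2/4$, the number $(\bar z-c)_+$ is bounded. By Hölder's inequality, the right side of (3.1) is at least $2|u|_4^4-C(1+|u|_4^3)$. Hence $|u|_4\le C'$.

On this set, $\bar u$, $\overline{\zeta u}$ and $\overline{\zeta u^2}$ are $o(1)$, by Lemma 2.4(ii) and (iii). We claim that also $\overline{u^3}=o(1)$. Write $u=X\omega$ with $\|\omega\|\le2C'$, and let $\chi(t)=t\min(t^2,B^2)$. This function is $3B^2$-Lipschitz, and $|t^3-\chi(t)|\le t^4/B$. Symmetrization and contraction give
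$$\sup_{\|\omega\|\le2C'}\Big|\frac1n\sum_i\chi(\xi_i^T\omega)-E\chi(\xi_1^T\omega)\Big|=O(B^2\sqrt h).$$
Moreover, $E(\xi_1^T\omega)^3=0$ and $E(\xi_1^T\omega)^4$ is bounded. Thus $\overline{u^3}=O(B^2\sqrt h+1/B)$, and $B=h^{-1/6}$ proves the claim.

Now write $w=(u^2-au-c)-\zeta+\bar w$, where $\bar w=(c-\bar z)_+$. The contribution of $\bar w$ to (3.1) is $\bar w(c+\overline{u^2})$, which is nonnegative because $\bar z>0$. Therefore
$$0\ge\nu\,\overline{u^2}+2\big(\overline{u^4}-(\overline{u^2})^2\big)+o(1).$$
Both displayed terms are nonnegative, so both are $o(1)$. Hence $|u|_4=o(1)$. □

On $K$, only a few coordinates behave nonlinearly.

**Lemma 3.2.** *For any null sequence $\delta_n$ there is a null sequence $\theta_n$ with the following property. For $u\in V$ with $|u|_4\le\delta_n$, the set*
$$T=T(u)=\{i:\max(u_i^2,r_i^2)>\theta_n/h\}$$
*has $o(nh^2)$ elements, and*
$$\tfrac12H\nabla F(u)=\nu(u-\ell)+H(du1_T)+o(\|u\|+\sqrt p), \tag{3.2}$$
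$$\tfrac12H\nabla^2F(u)H=\nu H+HD_{q1_T}H+o(1). \tag{3.3}$$
*Furthermore,*
$$d_i=2u_i^2-2r_i^2+o(\tau+u_i^2+r_i^2),\qquad q_i=6u_i^2-6au_i-2r_i^2+o(\tau+r_i^2). \tag{3.4}$$

*Proof.* The set $S=\{i:r_i^2>h^{-1/2}\}$ has $O(nh)$ elements. If $\theta_n\ge\sqrt h$, then
$$|T|/(nh^2)\le\theta_n^{-2}\big(\delta_n^4+|r1_S|_4^4\big).$$
By Lemma 2.4(i), this is $o(1)$ if $\theta_n$ decreases slowly enough.

We have $c=o(1)$, so (2.2) and (2.3) apply. The vector $f=d1_{T^c}+2\zeta'$ satisfies $h\|f\|_\infty=o(1)$ and
$$|f|_2\le|2u^2-3au-2c|_2+2|\zeta-\zeta'|_2+2|\zeta1_T|_2=o(1).$$
Lemmas 2.3(ii) and 2.4(ii) give $\|HD_{d1_{T^c}}H\|=o(1)$. The same argument applies to $q$. The remaining terms satisfy $acH\mathbf 1=o(\sqrt p)$ and $\|H(2u-a)\|^2/n=o(1)$. Finally, (3.4) follows from $\zeta_i=r_i^2-ar_i-\bar z$ and $\tau\to\infty$. □

Define
$$R(t)=\frac np\sum_{i=1}^n(\varepsilon_i^2-t)_+,\qquad\widehat R(t)=\frac np\sum_{i=1}^n(r_i^2-t)_+ .$$

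**Theorem 3.3.** *Let Assumptions 1–3 hold and fix $\eta\in(0,1)$. The following statements hold w.h.p.*

*(i) Every stationary point of (2.1) satisfies*
$$(1-\eta)\sigma_*^2p\le L(\beta)\le(1+\eta)\big\{\sigma_*^2p+R((1-\eta)\tau_0)\big\}.$$

*(ii) Every local minimizer also satisfies*
$$L(\beta)\ge(1-\eta)\big\{\sigma_*^2p+R((1+\eta)\tau_0)\big\}.$$

*The same bounds hold with the observable quantities $\widehat R,\tau$ in place of $R,\tau_0$.*

*Proof.* Let $u$ be stationary. By Lemma 3.1, Lemma 3.2 applies. Put
$$T=T(u),\qquad\Lambda=\|u\|+\sqrt p,\qquad U=\|u_T\|^2/h,\qquad f=(du)_T .$$

*Step 1: the loss is determined by $U$.* By (3.2), the vector $\nu(u-\ell)+Hf\in V$ has norm $o(\Lambda)$. Restrict it to $T$. Lemmas 2.3(i) and 2.4(iii) give
$$H_{TT}f=-\nu u_T+o(\sqrt h\,\Lambda).$$
Since $Hf=J_TH_{TT}f$ and $\|u_T\|=O(\sqrt h\,\Lambda)$, it follows that
$$u=\ell+J_Tu_T+o(\Lambda),\qquad f+2\tau u_T=o(\Lambda/\sqrt h). \tag{3.5}$$
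Here $\|J_Tu_T\|^2=(1+o(1))U$, so $\Lambda^2=O(p+U)$. Also
$$\langle g+\ell,J_Tu_T\rangle=(g+\ell)_T^TH_{TT}^{-1}u_T=o(\sqrt{pU}).$$
Consequently,
$$L=\|g+u\|^2=(1+o(1))(\sigma_*^2p+U). \tag{3.6}$$

*Step 2: upper bound for $U$.* Call $i\in T$ *balanced* if $|d_i+2\tau|\le\eta\tau$. The second relation in (3.5) says that $\sum_T(d_i+2\tau)^2u_i^2=o(\Lambda^2/h)$. Hence
$$h^{-1}\sum_{i\in T\text{ unbalanced}}u_i^2=o(p+U). \tag{3.7}$$
For balanced $i$, (3.4) gives $|u_i^2-r_i^2+\tau|\le\eta\tau/2+o(\tau+r_i^2)$. Therefore
$$(1-o(1))\big(r_i^2-(1+\eta)\tau\big)_+\le u_i^2\le(1+o(1))\big(r_i^2-(1-\eta)\tau\big)_+ . \tag{3.8}$$
Thus $U\le(1+o(1))\widehat R((1-\eta)\tau)+o(p)$. Together with (3.6), this proves (i) for $\widehat R,\tau$.

*Step 3: lower bound at a local minimizer.* Suppose that $r_i^2>(1+\eta)\tau$, so that $i\in T$. Test the nonnegative Hessian (3.3) on $J_Te_i$, where $e_i$ is the $i$th coordinate vector. This gives
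$$0\le2\tau+6u_i^2-2r_i^2+o(\tau+u_i^2+r_i^2).$$
Hence $r_i^2-(1+\eta)\tau\le4u_i^2$. By (3.7), unbalanced indices contribute only $o(p+U)$ to $\widehat R((1+\eta)\tau)$. By (3.8), balanced indices contribute at most $(1+o(1))U$. This proves (ii) for $\widehat R,\tau$.

*Step 4: from residuals to errors.* For real $x,x'$ and positive $t,\delta$,
$$\big((x+x')^2-(1+\delta)^2t\big)_+\le(1+\delta)(x^2-t)_++C_\delta\,x'^4/t .$$
Apply this to $r=\varepsilon-g$ and to $\varepsilon=r+g$, with $t$ of order $1/h$. The last term contributes $O(\sum_ig_i^4)=O(hp)=o(p)$ to $R$ or $\widehat R$. Since $\tau/\tau_0\to1$ and $\eta,\delta$ are arbitrary, the bounds for $R,\tau_0$ follow. □

We can now say exactly when the fixed-dimensional theory extends.

**Theorem 3.4 (Sixth-moment law).** *Let Assumptions 1 and 2 hold, and put*
$$\Gamma=\limsup_{x\to\infty}x^6P(|\varepsilon_1|>x)\in[0,\infty].$$

*(i) If $\Gamma=0$, then along every dimension sequence satisfying Assumption 3, $L/p\to\sigma_*^2$ in probability, uniformly over all stationary points. If the design is also Gaussian, then for any deterministic nonzero $\omega\in\mathbb R^p$,*
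$$\frac{\sqrt n\,\omega^T(\beta_{\rm SLS}-\beta_0)}{(\omega^T\Omega^{-1}\omega)^{1/2}}\xrightarrow{d}N(0,\sigma_*^2),$$
*where ties between global minimizers are broken lexicographically in $u$.*

*(ii) If $0<\Gamma<\infty$, there is a sequence satisfying Assumption 3 along which every local minimizer has $L/p\ge\sigma_*^2+\Gamma/(8\nu_0^2)-o(1)$.*

*(iii) If $\Gamma=\infty$, there is such a sequence along which $L/L(\beta_{\rm OLS})\to\infty$ in probability, uniformly over all local minimizers.*

*Proof.* If $\Gamma=0$, then
$$E(\varepsilon_1^2-t)_+=\int_t^\infty P(\varepsilon_1^2>x)\,dx=o(t^{-2}).$$
Hence $ER(\tau_0/2)/p=h^{-2}o(h^2)=o(1)$, and Theorem 3.3(i) applies.

For a Gaussian design with $\Omega=I$, replace $X$ by $XO$ with $O$ orthogonal. This leaves $V$ and $g+u$ unchanged and rotates $\beta_{\rm SLS}-\beta_0$. Thus $\beta_{\rm SLS}-\beta_0$ is spherically symmetric, and $n\|\beta_{\rm SLS}-\beta_0\|^2/p\to\sigma_*^2$. The normal limit follows, and a linear change of variables gives general $\Omega$.

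If $\Gamma>0$, choose $x_n\to\infty$ with $x_n^6=o(n)$ and $x_n^6P(|\varepsilon_1|>x_n)\to\Gamma$. Let $p=\lceil2\nu_0n/x_n^2\rceil$, so that $\tau_0\sim x_n^2/4$. The number of errors with $|\varepsilon_i|>x_n$ is binomial with diverging mean. For $\eta<1$, each of them contributes at least $x_n^2/(2h)$ to $R((1+\eta)\tau_0)$. Therefore
$$R((1+\eta)\tau_0)/p\ge(1-o(1))\,x_n^6P(|\varepsilon_1|>x_n)/(8\nu_0^2).$$
Theorem 3.3(ii) gives (ii) and (iii). □

**Corollary 3.5.** *Let Assumptions 1–3 hold, with $P(|\varepsilon_1|>x)\sim c_0x^{-\alpha}$ for some $c_0>0$ and $\alpha>4$. If $p\ll n^{1-2/\alpha}$, every stationary point is efficient. If $p\gg n^{1-2/\alpha}$, every local minimizer satisfies*
$$\frac Lp=(1+o(1))\Big\{\sigma_*^2+\frac{2c_0}{\alpha-2}\Big(\frac2{\nu_0}\Big)^{\alpha/2-1}\Big(\frac np\Big)^{3-\alpha/2}\Big\}.$$

*Proof.* In the first case $R(\tau_0/2)=0$ w.h.p. In the second case, let $t$ be a fixed multiple of $\tau_0$. Then
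$$E(\varepsilon_1^2-t)_+\sim\frac{2c_0}{\alpha-2}t^{1-\alpha/2},\qquad E(\varepsilon_1^2-t)_+^2=O(t^{2-\alpha/2}),\qquad nt^{-\alpha/2}\to\infty .$$
Chebyshev's inequality gives $R(t)/ER(t)\to1$. Apply Theorem 3.3 and let $\eta\to0$. □

The failure is caused by minimizing the criterion. By Lemma 2.4(iii), the point $u=\ell$ is efficient under four moments. It is a one-step version of the classical quadratic estimating equation [3].

## 4 Number of Local Minimizers

**Theorem 4.1.** *Let Assumptions 1–3 hold and fix $\eta\in(0,1)$. Outside an event of probability tending to zero, if $\max_ir_i^2\le(1-\eta)\tau$, then (2.1) has exactly one stationary point, its global minimizer.*

*Proof.* By (3.4), $q_i\ge-2(1-\eta+o(1))\tau$ on $K\cap V$. By (3.3) and Lemma 2.3(i), the restriction of $\frac12\nabla^2F$ to $V$ is at least $(\eta\nu-o(1))I$ there. So $F$ is strictly convex on a convex set that contains every stationary point. A global minimizer exists because $F\ge b\|u\|^2$. □

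By [18, Theorem 4.2], the AU iterates are bounded and their accumulation points are stationary. In the situation of Theorem 4.1, AU therefore converges to the SLS estimator from every starting point. Under Theorem 3.4(i), all its accumulation points are efficient, however many local minimizers there are.

For the rest of this section the design is Gaussian. Then $V$ is a uniformly distributed subspace, independent of $\varepsilon$. Given $\varepsilon$, the vector $g-(\|g\|^2/\|\varepsilon\|^2)\varepsilon$ is spherically symmetric in $\varepsilon^\perp$, and its norm is $O(\sqrt p)$. For any index set $A$ determined by $\varepsilon$, spherical concentration gives
$$g_i=O\big(h|\varepsilon_i|+\sqrt{h\log(2+|A|)}\big),\qquad i\in A. \tag{4.1}$$

Fix $M>0$. Call such a set $A$ *admissible* if $\varepsilon_i^2\ge\tau_0/2$ on $A$ and $|A|\le e^{M/h}$ w.h.p. On an admissible set, $g_i=O(\sqrt h|\varepsilon_i|)$ and $r_i=(1+o(1))\varepsilon_i$. In particular, $A\subseteq T(u)$ for every $u$.

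Let $\kappa\in\{-1,0,1\}^n$ be independent of the data, and define the $C^1$ function
$$G(u)=F(u)+2\sum_{i\in A}r_i^2u_i^2\,1\{\kappa_iu_i\le0\}.$$
The added term removes the leading negative curvature in coordinate $i$ on one side of zero, or on both sides if $\kappa_i=0$. Let $u^*$ be any global minimizer of $G$ on $V$. Since $\langle\nabla G(u),u\rangle\ge\langle\nabla F(u),u\rangle$, Lemma 3.1 gives $u^*\in K$.

Deleting an observation would change all the weights $W_i$. The next lemma avoids this by keeping the residuals fixed and enlarging $V$ by one dimension.

**Lemma 4.2.** *Let $A$ be admissible. W.h.p., for every $i\in A$ with $\kappa_iu_i^*\le0$, there is $u\in V$ such that*
$$|u|_4=o(1),\qquad u_i=o(|r_i|),\qquad G(u)\le G(u^*)+o(r_i^4).$$

*Proof.* Condition on $(\varepsilon,g,\kappa)$, which determines $G$ as a function on $\mathbb R^n$. By rotation invariance, $V$ is the sum of $\mathbb Rg$ and a uniform $(p-1)$-dimensional subspace of $\{r,g\}^\perp$. We may thus write
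$$V=\mathbb Rg+\Pi Z\mathbb R^{p-1},\qquad\Pi=I-rr^T/\|r\|^2,$$
where $Z$ is an independent standard Gaussian $n\times(p-1)$ matrix.

Let $Z^{(i)}$ be $Z$ with row $i$ set to zero. The space
$$V_i=V+\mathbb R\Pi e_i=\mathbb Rg+\Pi Z^{(i)}\mathbb R^{p-1}+\mathbb R\Pi e_i$$
does not depend on that row. Let $\tilde u$ be the lexicographically first minimizer of $G$ on the compact set $\{v\in V_i\cap K:\kappa_iv_i\le0\}$. If $\kappa_iu_i^*\le0$, then $G(\tilde u)\le G(u^*)$. Write
$$\tilde u=t_1g+\Pi Z^{(i)}\omega+t_2\Pi e_i,\qquad\text{and set}\qquad u=t_1g+\Pi Z\omega\in V .$$

*The coordinate $u_i$ is small.* W.h.p. $\|Z\|\le2\sqrt n$, and for every $i$ the projection of $Z$ onto $\{r,g,e_i\}^\perp$ has smallest singular value at least $\sqrt n/2$. Since $\|\tilde u\|\le\delta_n\sqrt n$, it follows that
$$\|\omega\|\le2\delta_n,\qquad\|t_1g+t_2\Pi e_i\|\le5\delta_n\sqrt n .$$
We have $\|\Pi e_i\|=1-o(1)$ and $|\langle g,\Pi e_i\rangle|=|g_i|\le n^{1/4}|g|_4=o(\|g\|)$. Hence $t_1=O(\delta_n/\sqrt h)$, and so $t_1g_i=o(|r_i|)$.

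The vector $\omega$ is independent of row $i$ of $Z$. A Gaussian union bound over $A$ gives
$$|(Z\omega)_i|\le\|\omega\|\sqrt{2(M+1)/h}=o(|r_i|).$$
Finally, $|r_i\langle r,Z\omega\rangle|/\|r\|^2=O(\delta_n|r_i|)$. These three bounds show that $u_i=o(|r_i|)$.

*The value $G(u)$ is small.* We have $u-\tilde u=t_3\Pi e_i$ with $|t_3|\le2|u_i-\tilde u_i|$. Move from $\tilde u$ to $u$ in three steps. First set coordinate $i$ to zero. Then add $-t_3r_ir_j/\|r\|^2$ to each coordinate $j\ne i$. Finally set coordinate $i$ to $u_i$.

Since $\tilde u_i$ and $r_i$ are $o(n^{1/4})$, every point $v$ on this path has $|v|_4=o(1)$. By (2.2),
$$\partial_jG(v)=4v_j^3-4r_j^2v_j\,1\{j\notin A\text{ or }\kappa_jv_j>0\}+O(1+v_j^2+r_j^2).$$
The first step therefore changes $G$ by $-\tilde u_i^4+O(|\tilde u_i|^3+|r_i|^3)$. Hölder's inequality gives $\sum_j|r_j\partial_jG|=O(n)$, so the second step changes $G$ by $O(|t_3r_i|)=O(\tilde u_i^2+r_i^2)$. The third changes it by $o(r_i^4)$. Since $-x^4+C|x|^3$ is bounded above and $|r_i|\to\infty$, the total change is at most $o(r_i^4)$. □

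**Theorem 4.3.** *Let Assumptions 1–3 hold with a Gaussian design. Fix $\eta\in(0,1)$ and $M>0$, and put*
$$k=\min\big\{\#\{i:\varepsilon_i^2>(1+\eta)\tau_0\},\ \lfloor e^{Mn/p}\rfloor\big\}.$$
*Then w.h.p. problem (2.1) has at least $(1-\eta)2^k$ local minimizers.*

If $p=O(n/\log n)$, taking $M$ large removes the second term of the minimum.

*Proof.* Let $A$ consist of the first $k$ indices with $\varepsilon_i^2>(1+\eta)\tau_0$, and let $\kappa$ be uniform on $\{\pm1\}^n$. We show that w.h.p. $\kappa_iu_i^*>0$ for all $i\in A$.

Suppose that $\kappa_iu_i^*\le0$, and take $u$ from Lemma 4.2. Put $T=T(u)$ and $v=\kappa_i|r_i|J_Te_i$. This vector vanishes on $T\setminus\{i\}$, and $\|v\|^2=(1+o(1))r_i^2/h=O(r_i^4)$.

For $j\notin T$, Lemma 2.3(i) applied to $T\cup\{j\}$ gives $v_j=o(|r_i|)$. Also $1/(nh^2)\le|T|/(nh^2)=o(1)$. Lemma 2.3(iii) and (ii) now yield
$$\sum_{j\ne i}v_j^4=o(r_i^4),\qquad\sum_{j\ne i}u_j^2v_j^2=o(\|v\|^2).$$
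In particular $|v|_4=o(1)$. By the Cauchy–Schwarz inequality, $\sum_{j\ne i}(1+|u_j|)|v_j|^3=o(r_i^4)$.

Use (2.3) to compare the Hessians at $u+tv$ and $u$, and use (3.3) at $u$. Uniformly for $|t|\le1$,
$$\tfrac12v^T\nabla^2F(u+tv)v=(2\tau-2r_i^2+6t^2r_i^2)r_i^2+o(r_i^4).$$
Put $\Delta=1-\tau/r_i^2\in[\eta/3,1]$. Integrate twice and add the penalty. For a number $c_1$ not depending on $t$,
$$\frac{G(u+tv)-G(u)}{r_i^4}=c_1t-2\Delta t^2+t^4+2t^21\{t\le0\}+o(1).$$
By Lemma 4.2, the left side is at least $-o(1)$. Small negative values of $t$ force $c_1\le o(1)$. But then $t=\sqrt\Delta$ makes the right side at most $-\Delta^2+o(1)$, a contradiction.

Thus w.h.p. $u^*$ lies in the open set $\{u:\kappa_iu_i>0,\ i\in A\}$. There $G=F$, so $u^*$ is a local minimizer of $F$. By Markov's inequality, the fraction of the $2^k$ sign patterns on $A$ that contain no local minimizer is $o(1)$. □

For power tails, the transition can be described completely. The *index* of a stationary point is the number of negative eigenvalues of the Hessian of $F$ on $V$.

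**Theorem 4.4.** *Let Assumption 1 hold with a Gaussian design. Suppose that $P(|\varepsilon_1|>x)\sim c_0x^{-\alpha}$ with $c_0>0$ and $\alpha>4$, and that $p/n^{1-2/\alpha}\to\gamma\in(0,\infty)$. Put $N=\#\{i:r_i^2>\tau\}$.*

*(i) $N$ converges in law to a Poisson variable with mean $c_0(2\gamma/\nu_0)^{\alpha/2}$.*

*(ii) W.h.p. problem (2.1) has exactly $3^N$ stationary points, all nondegenerate. Exactly $\binom Nk2^{N-k}$ of them have index $k$. In particular, there are $2^N$ local minimizers.*

*(iii) The unique stationary point of index $N$ is efficient.*

*Proof.* The points $\varepsilon_i^2/\tau_0$ converge on $(0,\infty)$ to a Poisson process with mean $c_0(2\gamma/\nu_0)^{\alpha/2}x^{-\alpha/2}$ on $(x,\infty)$. Hence $A=\{i:\varepsilon_i^2\ge\tau_0/2\}$ is admissible. By (4.1) applied to all indices, $\|g\|_\infty=o(\sqrt\tau)$. This proves (i), and it shows that $r_j^2\le(\frac12+o(1))\tau$ off $A$.

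After discarding an event of arbitrarily small probability, we may assume that $|A|$ is bounded. We may also assume that the numbers $\lambda_i=r_i^2/\tau$, $i\in A$, lie in a fixed compact set not containing $1$.

*Step 1: a convex part.* Take $\kappa=0$ and put $\Phi=G-\sum_A(u_i^4-2au_i^3)$, so that
$$F=\Phi+\sum_{i\in A}\big(u_i^4-2au_i^3-2r_i^2u_i^2\big). \tag{4.2}$$
Let $\mathcal M(u)$ be half the Hessian of $\Phi$ on $V$. When $|u|_4=o(1)$, Lemma 3.2 gives
$$\mathcal M(u)=\nu H+HD_{q1_{T\setminus A}}H+o(1).$$
On $T\setminus A$ we have $q_j\ge-(1+o(1))\tau$, so $\mathcal M\succeq(\nu/3)I$ on $V$. The same bound holds for $G$, because $6u_i^2-6au_i\ge-3a^2/2$.

For $f\in\mathbb R^A$, the vector $J_Tf$ vanishes on $T\setminus A$. Therefore $\mathcal MJ_Tf=2\tau Hf+o(\|f\|/\sqrt h)$. Apply $\mathcal M^{-1}$ and restrict to $A$ to obtain
$$2\tau\,(\mathcal M^{-1}Hf)_A=f+o(\|f\|). \tag{4.3}$$

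By strong convexity of $G$, the point supplied by Lemma 4.2 for each $i\in A$ is within $o(\tau)$ of $u^*$. Lemma 2.3(i) then gives $u_A^*=o(\sqrt\tau)$. Since $H\nabla G(u^*)=0$, it follows that $\|H\nabla\Phi(u^*)\|=o(\tau)$.

*Step 2: reduction to $|A|$ variables.* Let
$$K'=\{u\in V:|u|_4\le\delta_n+(\tau_0^2/n)^{1/8}\}.$$
Its radius tends to zero because $\alpha>4$. By Lemma 2.3(i) and (iii), any $v\in V$ with $\|v\|=O(\tau)$ has $|v|_4^4=O(\tau^2/n)$. Hence $u^*+v$ is interior to $K'$.

For $t$ in a fixed ball of $\mathbb R^A$, let $u(t)$ minimize $\Phi(u)-4\tau^{3/2}\langle t,u_A\rangle$ on $K'$. Strong convexity gives $\|u(t)-u^*\|\le o(\tau)+C\tau\|t\|$. So $u(t)$ is interior, and it is the unique solution in $K'$ of
$$\tfrac12H\nabla\Phi(u)=2\tau^{3/2}Ht .$$
The map $t\mapsto u(t)$ is injective because $H_{AA}$ is invertible. By the implicit function theorem and (4.3),
$$Y(t):=u(t)_A/\sqrt\tau=t+o(1)\qquad\text{in the }C^1\text{ norm}.$$

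If $u$ is stationary for $F$, then $u\in K$. By (4.2) and strong convexity of $\Phi$,
$$0=\langle\nabla F(u),u-u^*\rangle\ge\sum_{i\in A}u_i^4-C\tau^2 .$$
Thus $u_A/\sqrt\tau$ is bounded. By (4.2) again, the stationary points correspond bijectively to the solutions, in a sufficiently large fixed ball, of
$$t_i+Y_i(t)^3-\lambda_iY_i(t)-\frac{3a}{2\sqrt\tau}Y_i(t)^2=0,\qquad i\in A .$$
This system is an $o(1)$ perturbation in $C^1$ of $t_i(t_i^2+1-\lambda_i)=0$. The latter has one root in coordinate $i$ if $\lambda_i<1$, and the three roots $0,\pm\sqrt{\lambda_i-1}$ if $\lambda_i>1$. All these roots are uniformly nondegenerate. By the inverse function theorem and compactness, the perturbed system has exactly one solution near each of them and no others. This gives $3^N$ stationary points.

*Step 3: indices and efficiency.* At a stationary point, the form $\frac12v^T\nabla^2Fv$ is positive definite on $\{v\in V:v_A=0\}$. By (4.2) and (4.3), its minimum over $v\in V$ with prescribed $v_A$ is
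$$2\tau\sum_{i\in A}(1-\lambda_i+3Y_i^2)v_i^2+o(\tau\|v_A\|^2).$$
By the Schur complement, the Hessian is nondegenerate, and its index is the number of $i$ with $\lambda_i>1$ and $Y_i=o(1)$. This proves (ii).

At the point of index $N$ we have $Y=o(1)$. For small fixed $\eta$, (3.4) shows that no index is balanced in the sense of the proof of Theorem 3.3. Then (3.7) gives $U=o(p)$, and (3.6) proves (iii). □

Suppose that $4<\alpha<6$ and $N\ge1$ in Theorem 4.4. By Theorem 3.3, all $2^N$ local minimizers then have loss of order $n^{4/\alpha}\gg p$, while the saddle point of highest index is efficient.

## 5 Examples

We evaluate the results for a Gaussian design and the three error laws used in [18]. For each law, (4.1) gives $\max_i r_i^2=(1+o(1))\max_i\varepsilon_i^2$. The statements about uniqueness and multiplicity follow from Theorems 4.1 and 4.3 and hold w.h.p. Throughout, $p\to\infty$ and $p=o(n)$.

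### 5.1 Normal errors

For $N(0,1)$ errors, $\tau_0=n/p$ and $\max_i\varepsilon_i^2\sim2\log n$. The critical dimension is
$$p_c=\frac n{2\log n}.$$
If $\limsup p/p_c<1$, the stationary point is unique. If $\liminf p/p_c>1$, the number of local minimizers tends to infinity. If $p/p_c\to\gamma\in(1,\infty)$, the normal tail shows that there are at least $\exp(n^{1-1/\gamma-o(1)})$ of them. All are efficient.

### 5.2 Chi-square errors

For $\varepsilon=(\chi^2(3)-3)/\sqrt6$ we have $\mu_3^2=8/3$ and $\mu_4=7$. Thus $\sigma_*^2=5/9$ and $\tau_0=3n/p$. Since $\log P(\varepsilon>x)\sim-\sqrt6\,x/2$, we get $\max_i\varepsilon_i^2\sim\frac23\log^2n$ and
$$p_c=\frac{9n}{2\log^2n}.$$
The same dichotomy holds. If $p/p_c\to\gamma\in(1,\infty)$, there are at least $\exp(n^{1-1/\sqrt\gamma-o(1)})$ local minimizers. On both sides of the threshold, every stationary point has asymptotically $5/9$ of the OLS loss.

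### 5.3 Student errors

For $t(5)$ errors, $\sigma_*^2=\sigma_0^2=5/3$, $\nu_0=40/3$, $\alpha=5$ and $c_0=400/(3\pi\sqrt5)$. If $p\ll n^{3/5}$, the stationary point is unique and its loss is asymptotically that of OLS. If $p\sim\gamma n^{3/5}$, Theorem 4.4 applies. If $p\gg n^{3/5}$, the number of local minimizers tends to infinity, and Corollary 3.5 gives
$$\frac{L(\beta_{\rm SLS})}{L(\beta_{\rm OLS})}=(1+o(1))\,\frac{4\sqrt3}{5\pi}\sqrt{\frac np}\longrightarrow\infty .$$

## 6 Conclusions

Under Assumptions 1–3, both the statistical behavior and the landscape of two-stage SLS are controlled by the squared errors that exceed $\tau_0$. If $P(|\varepsilon|>x)=o(x^{-6})$, the classical efficiency gain holds for all $p=o(n)$, and the AU method attains it without finding the global minimum. For every heavier tail, there are dimensions at which all local minimizers are inefficient, including the global one.

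The theorems do not cover an intercept, skewed designs, sparse models with $p>n$, or weights that are re-estimated at each iteration as in [7]. The multiplicity results use Gaussian designs. It remains open whether the global minimizer can be found in polynomial time on random data beyond the uniqueness threshold.
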